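# Recognizing fully copositive matrices and the semimonotone classes that contain them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murthy and Parthasarathy conjectured that the fully copositive ($\boldsymbol C_0^f$) matrices in $\boldsymbol Q_0$ are exactly the positive semidefinite matrices, and proved this for bisymmetric matrices. The conjecture is known to be false. We show that, unless P = NP, no correction of it can be tested in polynomial time. Membership in $\boldsymbol C_0^f\cap\boldsymbol Q_0$ is co-NP-complete, and membership in *every* class of semimonotone matrices containing $\boldsymbol C_0^f\cap\boldsymbol Q_0$ is co-NP-hard.

The main result is a gap theorem. For each fixed rational $\kappa\in(0,1]$, it is NP-hard to distinguish $\boldsymbol P_*(\kappa)$-matrices whose principal pivotal transforms are all strictly copositive from matrices that are not semimonotone. This holds even if the matrix has norm at most 2 and the promise extends to a ball of radius $c\kappa$ around it, where $c>0$ is an absolute constant. Without the ball, and with "fully semimonotone" in place of "semimonotone", it holds for matrices obtained from a bisymmetric positive definite matrix by reversing the sign of one entry.

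*Keywords:* Linear complementarity problem; Matrix classes; Principal pivoting; Copositivity; Computational complexity

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) $(q,A)$ asks for a vector $z$ satisfying

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.\tag{1}$$

One writes $A\in\boldsymbol Q$ if (1) is solvable for all $q$, and $A\in\boldsymbol Q_0$ if it is solvable whenever its inequalities are consistent. Much of the theory is a search for matrix classes that share the good behaviour of positive semidefinite (PSD) matrices, and for usable tests of membership in them (see [1]).

Murthy and Parthasarathy [2] defined the class $\boldsymbol C_0^f$ of fully copositive matrices while studying Stone's conjecture $\boldsymbol E_0^f\cap\boldsymbol Q_0\subseteq\boldsymbol P_0$. (The classes are defined in Section 2. A proof of Stone's conjecture appears in the recent preprint [4].) In [3] they proved that $\boldsymbol C_0^f\cap\boldsymbol Q_0\subseteq\boldsymbol P_0$ and that the algorithms of Graves and Lemke process this class. They also showed that its bisymmetric members and its members of order two are PSD, and conjectured that all its members are. Mohan, Neogy and Das [5] found a counterexample, and Li [6] treated further special cases. These results leave open whether the class has some other tractable description, or at least lies inside a well-behaved class that has one.

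Several larger classes are known to be hard to recognize. Co-NP-completeness was proved by Murty and Kabadi [7] for copositive matrices, by Coxson [8] for $\boldsymbol P$, and by Tseng [9] for $\boldsymbol P_0$, semimonotone and column sufficient matrices, among others. The work closest to ours is that of Ma, Végh and Vladu [10, Theorem 1.3], who showed that every class between $\boldsymbol P$ and $\boldsymbol P_0$ is co-NP-hard. They also proved hardness of approximating the least $\kappa$ with $A\in\boldsymbol P_*(\kappa)$, on instances where this number grows with the input.

We widen the interval of [10] at both ends. The upper end becomes the class $\boldsymbol E_0$ of all semimonotone matrices. The lower end becomes the class of strictly fully copositive matrices in $\boldsymbol P_*(\kappa)$, for an arbitrarily small fixed $\kappa>0$. The restriction $\kappa>0$ is necessary, since $\boldsymbol P_*(0)$ is the class of PSD matrices.

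In Section 3 we embed copositivity in $\boldsymbol C_0^f\cap\boldsymbol Q_0$ by an affine map, prove co-NP-completeness, and draw the consequences of the gap theorem. In Section 4 we prove the gap theorem. We then show that hardness sets in at one entry's distance from the bisymmetric case settled in [3].

## 2. Notation and background

We write $e$ for a vector of ones, $\bar\alpha$ for the complement of an index set $\alpha$, and $A_{\alpha\beta}$ for a submatrix. Norms are Euclidean for vectors and spectral for matrices. For a real number $t$, put $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. Positive definite and PSD matrices need not be symmetric.

A matrix $A$ is *copositive* if $x^TAx\ge0$ for all $x\ge0$, and *strictly copositive* if equality forces $x=0$. It is *semimonotone* ($A\in\boldsymbol E_0$) if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Ax)_i\ge0$. The classes $\boldsymbol P$ and $\boldsymbol P_0$ consist of the matrices with positive and with nonnegative principal minors, respectively. Following [11], $A\in\boldsymbol P_*(\kappa)$ means that

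$$x^TAx+4\kappa\sum_i\big(x_i(Ax)_i\big)^+\ge0\quad\text{for all }x\in\mathbb R^n.\tag{2}$$

The matrix $A$ is *bisymmetric* if, for some $\alpha$, the blocks $A_{\alpha\alpha}$ and $A_{\bar\alpha\bar\alpha}$ are symmetric and $A_{\alpha\bar\alpha}=-A_{\bar\alpha\alpha}^T$.

If $A_{\alpha\alpha}$ is nonsingular, the *principal pivotal transform* (PPT) $M=\wp_\alpha(A)$ is determined by

$$y=Ax\iff (x_\alpha,y_{\bar\alpha})=M\,(y_\alpha,x_{\bar\alpha}).$$

Its block $M_{\bar\alpha\bar\alpha}$ is the Schur complement of $A_{\alpha\alpha}$ in $A$. We allow $\alpha=\emptyset$. The matrix $A$ is *fully semimonotone* ($\boldsymbol E_0^f$) if all its PPTs are semimonotone, and *fully copositive* ($\boldsymbol C_0^f$) if they are all copositive. We denote by $\boldsymbol C^f$ the class of $\boldsymbol P$-matrices whose PPTs are all strictly copositive, and call these matrices *strictly fully copositive*. Thus

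$$\boldsymbol C^f\subseteq\boldsymbol C_0^f\cap\boldsymbol Q_0\subseteq\boldsymbol E_0^f\subseteq\boldsymbol E_0 .$$

We use the following standard facts [1].

- $A\in\boldsymbol P$ if and only if every $x\ne0$ has an index with $x_i(Ax)_i>0$. Moreover, $\boldsymbol P\subseteq\boldsymbol Q$.
- $\boldsymbol E_0$ contains $\boldsymbol P_0$ and the copositive matrices, and is closed under taking principal submatrices.
- If $A\in\boldsymbol E_0$ and $\rho>0$, then $A+\rho I$ is strictly semimonotone and hence belongs to $\boldsymbol Q$.
- $\boldsymbol Q_0$ is closed under PPTs.

By its definition, $\boldsymbol C_0^f$ is closed under PPTs and under taking principal submatrices.

**Theorem 2.1** ([3, Theorems 3.3, 4.5, 4.8 and 4.9]). *Let $A\in\boldsymbol C_0^f$.*

*(a) $A\in\boldsymbol Q_0$ if and only if every PPT $M$ of $A$ satisfies $m_{ii}=0\Rightarrow m_{ij}+m_{ji}=0$ for all $i,j$. In that case $A\in\boldsymbol P_0$, and all principal submatrices of $A$ are in $\boldsymbol Q_0$.*

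*(b) If $A\in\boldsymbol Q_0$ is bisymmetric or has order two, then $A$ is PSD.*

The next notion lets us handle all PPTs at once.

**Definition 2.2.** Given $A$, an index $i$ is *doubly negative* for $x\in\mathbb R^n$ if $x_i<0$ and $(Ax)_i<0$.

**Lemma 2.3.** *(a) If every $x$ with $x^TAx<0$ has a doubly negative index, then $A\in\boldsymbol C_0^f$. The converse holds when $A\in\boldsymbol P$.*

*(b) If every $x\ne0$ with $x^TAx\le0$ has a doubly negative index, then $A\in\boldsymbol C^f$.*

**Proof.** Let $M=\wp_\alpha(A)$, $y=Ax$ and $z=(y_\alpha,x_{\bar\alpha})$. The map $x\mapsto z$ is a linear bijection, and $z^TMz=x^TAx$. If $z\ge0$, then $x$ has no doubly negative index. So $M$ is copositive under the hypothesis of (a), and strictly copositive under that of (b).

In case (b), every $x\neq 0$ has an index with $x_iy_i>0$, either because $x^Ty>0$ or because some index is doubly negative. Hence $A\in\boldsymbol P$.

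For the converse in (a), let $A\in\boldsymbol P\cap\boldsymbol C_0^f$ and suppose that $x$ has no doubly negative index. The choice $\alpha=\{i:x_i<0\}$ gives $z\ge0$, so $x^TAx\ge0$. □

## 3. Algorithmic aspects

We first show that the difference between copositive and PSD matrices reappears in full inside $\boldsymbol C_0^f\cap\boldsymbol Q_0$.

**Theorem 3.1.** *Let $H$ be symmetric, suppose that $R=I-H$ is positive definite, and put*

$$A(H)=\begin{bmatrix}I&0\\2R&R\end{bmatrix}.$$

*Then $A(H)\in\boldsymbol P$. It is PSD if and only if $H$ is PSD, and it is fully copositive if and only if $H$ is copositive.*

**Proof.** The matrix is block triangular with positive definite diagonal blocks, so it is in $\boldsymbol P$. For $x=(u,w)$ we have

$$A(H)x=\big(u,\;R(2u+w)\big),\qquad x^TA(H)x=u^THu+(u+w)^TR(u+w).$$

This proves the assertion on semidefiniteness.

If $H$ is copositive and $x^TA(H)x<0$, then some $u_i$ is negative, and that index is doubly negative. Lemma 2.3(a) gives $A(H)\in\boldsymbol C_0^f$.

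If $H$ is not copositive, let $u$ minimize $u^THu$ over nonnegative unit vectors, with value $\mu<0$. Then $(Hu)_i=\mu u_i$ whenever $u_i>0$. Take $x=(u,-u)$, so that $A(H)x=(u,Ru)$ and $x^TA(H)x=\mu$. When $u_i>0$ we have $(Ru)_i=(1-\mu)u_i>0$. Hence no index is doubly negative, and $A(H)\notin\boldsymbol C_0^f$ by Lemma 2.3(a). □

**Theorem 3.2.** *For rational matrices, membership in $\boldsymbol C_0^f$ and membership in $\boldsymbol C_0^f\cap\boldsymbol Q_0$ are co-NP-complete. Both remain hard when the input is known to be a $\boldsymbol P$-matrix.*

**Proof.** Copositivity of a rational symmetric matrix $H$ is co-NP-complete [7]. Dividing $H$ by $1+\sum_{i,j}|h_{ij}|$ makes $I-H$ positive definite, so Theorem 3.1 gives hardness.

The PPTs of $A$ have polynomial encoding length. A certificate for $A\notin\boldsymbol C_0^f$ consists of a set $\alpha$ and a certificate that $\wp_\alpha(A)$ is not copositive. By Theorem 2.1(a), a certificate for $A\notin\boldsymbol C_0^f\cap\boldsymbol Q_0$ is either one of these or a PPT with $m_{ii}=0\ne m_{ij}+m_{ji}$. □

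The matrices $A(H)$ are visibly in $\boldsymbol P$. Theorem 3.2 therefore does not exclude an easily recognized class lying a little above $\boldsymbol C_0^f\cap\boldsymbol Q_0$. The next result does exclude it, using Theorem 4.4 below.

**Theorem 3.3.** *Fix $\kappa>0$, and let $\boldsymbol K$ be any class with*

$$\boldsymbol C^f\cap\boldsymbol P_*(\kappa)\subseteq\boldsymbol K\subseteq\boldsymbol E_0 .$$

*Then membership in $\boldsymbol K$ is co-NP-hard, even for integer matrices of order $n$ with entries of size $O(n)$.*

**Proof.** Decreasing $\kappa$, we may assume that it is rational and at most 1. The matrices in case (a) of Theorem 4.4 belong to $\boldsymbol K$, and those in case (b) do not. The same holds for their positive multiples. The entries of the matrices (3) used there are bounded and have a common denominator of size $O(n)$. □

Theorem 3.3 covers the following classes:

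- $\boldsymbol C^f$, $\boldsymbol C_0^f$, $\boldsymbol C_0^f\cap\boldsymbol Q_0$, $\boldsymbol E_0^f$ and $\boldsymbol E_0$;
- the copositive, copositive-plus and strictly copositive matrices;
- every class between $\boldsymbol P$ and $\boldsymbol P_0$;
- $\boldsymbol P_*(\kappa)$ for each fixed $\kappa>0$.

It also limits descriptions by auxiliary data, such as scalings or factorizations. Unless NP = co-NP, no system of polynomial-size, polynomially checkable certificates for semimonotonicity can certify all fully copositive $\boldsymbol Q_0$-matrices.

## 4. Main result

We start from a quadratic form whose copositivity encodes the stable set problem. This form comes from the Motzkin–Straus theorem [12], as used in copositive programming by de Klerk and Pasechnik [13]. We add a skew-symmetric part that creates a doubly negative index whenever adjacent vertices carry opposite signs, and that vanishes on the principal submatrix belonging to a stable set.

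Let $\Gamma$ be a graph on $m$ vertices with maximum degree at most 3, edge set $E$ and adjacency matrix $N$. Let $\operatorname{stab}(\Gamma)$ be the largest size of a stable set. Take an integer $k$ with $m/4\le k\le m$ and rational numbers $\theta\in(0,\tfrac12]$ and $\kappa\in(0,1]$. Put

$$H=I+N-\frac{1+\theta}{k}\,ee^T,\qquad \varepsilon=\kappa\Big(\frac{\theta}{1000}\Big)^2,\qquad\rho=\frac{\theta\varepsilon}{8}.$$

The eigenvalues of $I+N$ lie in $[-2,4]$, and $(1+\theta)m/k\le6$. Hence $\|H\|\le8$.

Let $n=6m$. Index the coordinates of $\mathbb R^n$ by triples $p=(i,l,\sigma)$, where $i$ is a vertex, $l\in\{1,2,3\}$ and $\sigma=\pm1$. Number the neighbours of each vertex, and define $U,V\in\mathbb R^{n\times m}$ by

$$(Ua)_p=\frac{a_i}{\sqrt6},\qquad (Va)_p=\begin{cases}\sigma a_j/\sqrt6&\text{if $j$ is the $l$th neighbour of $i$},\\0&\text{if $i$ has fewer than $l$ neighbours.}\end{cases}$$

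Then $U^TU=I$, $U^TV=0$ and $\|V\|\le1$. Define the rational matrix

$$A=I-UU^T+\varepsilon\,UHU^T+\big(VU^T-UV^T\big).\tag{3}$$

For a vector $x$, write $a=U^Tx$ and $r=x-Ua$. Then $\|x\|^2=\|a\|^2+\|r\|^2$ and

$$Ax=(r+\varepsilon UHa)+(Va-UV^Tr).\tag{4}$$

Each bracket is a sum of two orthogonal vectors and has norm at most $\|x\|$. Thus $\|A\|\le2$.

The following lemma is stated for complex vectors. Only Corollary 4.5 needs this generality.

**Lemma 4.1.** *Suppose that $\operatorname{stab}(\Gamma)\le(1-2\theta)k$, and let $B$ be a real matrix with $\|B-A\|\le\rho$. Let $x\in\mathbb C^n$ be a unit vector such that $y=Bx$ satisfies $\operatorname{Re}x^*y\le0$. Then:*

*(i) $\operatorname{Re}x^*y\ge-9\varepsilon$;*

*(ii) $|x^*y|<\sum_p|x_p||y_p|$;*

*(iii) if $x$ is real, then $\sum_px_p^-y_p^-\ge\theta/50$.*

**Proof.** We have $\operatorname{Re}x^*Ax=\|r\|^2+\varepsilon a^*Ha$, and this differs from $\operatorname{Re}x^*y$ by at most $\rho$. Since $\|H\|\le8$ and $\rho=\theta\varepsilon/8\le\varepsilon$, we obtain (i), together with

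$$\|r\|^2\le9\varepsilon,\qquad a^*Ha\le\theta/8.\tag{5}$$

Put $\xi=Ua$ and $\eta=Va$. By (4) and (5),

$$\|x-\xi\|\le3\sqrt\varepsilon,\qquad\|y-\eta\|\le2\|r\|+8\varepsilon+\rho\le7\sqrt\varepsilon .$$

Consider the three sums $x^*y$, $\sum_p|x_p||y_p|$ and, in the real case, $\sum_px_p^-y_p^-$. The modulus and the negative part are 1-Lipschitz and vanish at zero. By the Cauchy–Schwarz inequality, replacing $(x,y)$ by $(\xi,\eta)$ changes each sum by at most

$$\|x\|\,\|y-\eta\|+\|x-\xi\|\,\|\eta\|\le10\sqrt\varepsilon\le\theta/100.\tag{6}$$

The Motzkin–Straus theorem says that $(e^Tb)^2\le\operatorname{stab}(\Gamma)\,b^T(I+N)b$ for all $b\ge0$. Apply it with $b_i=|a_i|$. As $(1+\theta)(1-2\theta)\le1-\theta$, we get

$$b^THb\ge\theta\,b^T(I+N)b\ge\theta\|a\|^2\ge\theta(1-9\varepsilon)\ge7\theta/8 .$$

Since $|e^Ta|\le e^Tb$, this and (5) give

$$2\sum_{ij\in E}\big(|a_ia_j|-\operatorname{Re}\bar a_ia_j\big)\ \ge\ b^THb-a^*Ha\ \ge\ 3\theta/4.\tag{7}$$

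In particular, $\sum_{ij\in E}|a_ia_j|\ge3\theta/16$. Each edge accounts for four indices $p$, so $\sum_p|\xi_p||\eta_p|\ge\theta/8$. On the other hand, $\xi^*\eta=0$. Now (ii) follows from (6).

If $x$ is real, only edges whose ends have opposite signs contribute to (7). So the sum of $|a_ia_j|$ over these edges is at least $3\theta/16$. Take such an edge with $a_i<0<a_j$, and let $j$ be the $l$th neighbour of $i$. At $p=(i,l,-1)$ we have $\xi_p^-\eta_p^-=|a_ia_j|/6$. Therefore $\sum_p\xi_p^-\eta_p^-\ge\theta/32$, and (6) yields (iii). □

**Lemma 4.2.** *If $\operatorname{stab}(\Gamma)\le(1-2\theta)k$, then every real $B$ with $\|B-A\|\le\rho$ belongs to $\boldsymbol C^f\cap\boldsymbol P_*(\kappa)$.*

**Proof.** Let $x$ be a real unit vector with $x^TBx\le0$. By Lemma 4.1(iii), it has a doubly negative index. Hence $B\in\boldsymbol C^f$ by Lemma 2.3(b).

For the same $x$, parts (i) and (iii) show that the left side of (2), written for $B$, is at least $-9\varepsilon+4\kappa\theta/50>0$. When $x^TBx>0$, inequality (2) is automatic. □

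**Lemma 4.3.** *If $\operatorname{stab}(\Gamma)\ge k$, then no real $B$ with $\|B-A\|\le\rho$ is semimonotone.*

**Proof.** Choose a stable set of size $k$, and let $\beta$ consist of the $6k$ indices belonging to its vertices. Then $(VU^T)_{\beta\beta}=0$, so $A_{\beta\beta}$ is symmetric. On the stable set, $H$ restricts to $I-\frac{1+\theta}{k}ee^T$. Consequently the positive constant unit vector $f\in\mathbb R^\beta$ is an eigenvector of $A_{\beta\beta}$ with eigenvalue $-\lambda$, where $\lambda=\theta\varepsilon=8\rho$. Every other eigenvalue is $\varepsilon$ or $1$, and so is at least $\lambda$.

Suppose that $B\in\boldsymbol E_0$. Then $M=B_{\beta\beta}+\rho I$ is in $\boldsymbol Q$, and $\|M-A_{\beta\beta}\|\le\lambda/4$. Let $z$ solve $(-f,M)$ and put $\tau=f^Tz\ge0$. From $Mz\ge f$ we get

$$1\le f^TMz\le-\lambda\tau+\lambda\|z\|/4 .$$

Thus $\tau\le\|z\|/4$ and $1\le\lambda\|z\|/4$. It follows that $z\neq0$ and $\tau\le\lambda\|z\|^2/16$. Complementarity, however, gives

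$$\tau=z^TMz\ge\lambda\big(\|z\|^2-\tau^2\big)-\lambda\tau^2-\tfrac{\lambda}{4}\|z\|^2\ge\tfrac58\lambda\|z\|^2 ,$$

a contradiction. □

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For each fixed rational $\kappa\in(0,1]$, it is NP-hard to distinguish between these two cases for a rational square matrix $A$ with $\|A\|\le2$:*

*(a) every real matrix within distance $c\kappa$ of $A$ belongs to $\boldsymbol C^f\cap\boldsymbol P_*(\kappa)$;*

*(b) no real matrix within distance $c\kappa$ of $A$ belongs to $\boldsymbol E_0$.*

*The reduction sends the no-instances of an NP-complete problem to (a) and its yes-instances to (b).*

**Proof.** There is an absolute rational constant $\theta\in(0,\frac12)$ for which it is NP-hard to distinguish $\operatorname{stab}(\Gamma)\ge k$ from $\operatorname{stab}(\Gamma)\le(1-2\theta)k$ in graphs of maximum degree 3. This is a consequence of the PCP theorem; see [14]. Such graphs satisfy $m/4\le\operatorname{stab}(\Gamma)\le m$, so we may assume that $m/4\le k\le m$.

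The matrix (3) is computable in polynomial time. Lemmas 4.2 and 4.3 give the result with $c=\theta^3/(8\cdot10^6)$. □

Unless P = NP, the radius $c\kappa$ is optimal up to the constant. Indeed, (2) and $\|A\|\le2$ imply that $A+8\kappa I$ is PSD. With radius $8\kappa$, a test for semidefiniteness would therefore separate (a) from (b).

The PCP theorem is needed only to make $c$ independent of the order. Taking $\theta=1/(2k)$ reduces from the exact stable set problem, and already gives co-NP-hardness of every class in Theorem 3.3.

The construction also has a consequence outside complementarity theory. Call $B$ *D-stable* if, for every positive diagonal $D$, all eigenvalues of $DB$ have positive real part.

**Corollary 4.5.** *In case (a) of Theorem 4.4 one may require in addition that all matrices in the ball are D-stable. In particular, deciding D-stability is co-NP-hard.*

**Proof.** Let $B$ be as in Lemma 4.1, and suppose that $DBx=\mu x$ with $\|x\|=1$ and $\operatorname{Re}\mu\le0$. For $y=Bx$ we have $\bar x_py_p=\mu|x_p|^2/d_{pp}$. Hence $\operatorname{Re}x^*y\le0$ and $|x^*y|=\sum_p|x_p||y_p|$, contrary to Lemma 4.1(ii).

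D-stable matrices belong to $\boldsymbol P_0$ [15], so no matrix in case (b) is D-stable. □

We turn to bisymmetric matrices. For these, Theorem 2.1(b) reduces membership in $\boldsymbol C_0^f\cap\boldsymbol Q_0$ to a test for semidefiniteness. Changing one entry makes the problem intractable.

**Theorem 4.6.** *Fix a rational $\kappa\in(0,1]$. Among rational matrices obtained from a bisymmetric positive definite matrix by reversing the sign of one off-diagonal entry, it is NP-hard to distinguish*

*(a) $A\in\boldsymbol C^f\cap\boldsymbol P_*(\kappa)$, from*

*(b) some PPT of $A$ has a negative diagonal entry, so that $A\notin\boldsymbol E_0^f$.*

**Proof.** Let $C$ be a 0–1 matrix with $m$ columns and three ones in each row. Deciding whether $Ca=e$ has a solution $a\in\{0,1\}^m$ is NP-complete [16, problem LO4].

*The construction.* Use variables $x=(u,s,v,t)$, where $s,t$ are scalars, $u=(u^1,\dots,u^4)$, $v=(v^1,\dots,v^4)$ and $u^h,v^h\in\mathbb R^m$. Let $S$ be the symmetric PSD matrix with

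$$\begin{aligned}x^TSx={}&\|u^1+u^2-se\|^2+\|u^3-u^1\|^2+\|u^4-u^2\|^2+\|Cu^1-se\|^2\\&+\|v^1+v^2+te\|^2+\|v^3+v^4-te\|^2 .\end{aligned}\tag{8}$$

In this proof put $\varepsilon=\kappa/(10^5\operatorname{tr}S)$ and $\delta=\varepsilon/(4m+2)$. Define

$$Kx=(v,0,-u,0),\qquad Tx=\big(0,\;s-(1+\varepsilon)t,\;0,\;t-(1+\varepsilon)s\big),$$

and let $A=S+K+T+\delta I$.

The matrix $S$ has no entries joining $(u,s)$ to $(v,t)$. So reversing the sign of the $(s,t)$ entry of $A$ gives a matrix that is bisymmetric for this partition. Its quadratic form is $x^TSx+s^2+t^2+\delta\|x\|^2$, which is positive definite. For $A$ itself,

$$x^TAx=x^TSx+(s-t)^2+\delta\|x\|^2-2\varepsilon st.\tag{9}$$

*Case (i): $Ca=e$ has no 0–1 solution.* Let $x\ne0$ satisfy $x^TAx\le0$, and put $y=Ax$. By (9), $st>0$. After multiplying $x$ by a positive number we may assume that $st=1$.

Each of the first three terms of (9) is then at most $2\varepsilon$. Hence $|s|,|t|\ge0.99$, and every coordinate of the six vectors in (8) has absolute value at most $0.01$. Also,

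$$\|Sx\|^2\le(\operatorname{tr}S)\,x^TSx\le2\cdot10^{-5},\qquad\|\delta x\|^2\le2\varepsilon\delta\le2\cdot10^{-5}.$$

So the $u$-block of $y$ differs from $v$, and the $v$-block of $y$ differs from $-u$, by at most $0.01$ in each coordinate.

We claim that $|u_i^1|\ge0.2$ and $|u_i^2|\ge0.2$ for some $i$. Otherwise each $u^1_i$ is within $0.21$ of $sa_i$ for some $a_i\in\{0,1\}$. Every coordinate of

$$s(Ca-e)=C(sa-u^1)+(Cu^1-se)$$

then has absolute value at most $0.64$. As $Ca-e$ is integral and $|s|\ge0.99$, this forces $Ca=e$, which has been excluded.

For this $i$, all four numbers $|u_i^h|$ are at least $0.19$. One of the sums $v_i^1+v_i^2$ and $v_i^3+v_i^4$ is at most $-0.98$, so $v_i^h\le-0.49$ for some $h$.

- If $u_i^h<0$, then at the index of $u_i^h$ the entries of $x$ and $y$ are at most $-0.19$ and $-0.48$, respectively.
- If $u_i^h>0$, then at the index of $v_i^h$ they are at most $-0.49$ and $-0.18$, respectively.

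Either way there is a doubly negative index with product at least $0.08$. Lemma 2.3(b) gives $A\in\boldsymbol C^f$. Since $x^TAx\ge-2\varepsilon$ and $0.32\kappa\ge2\varepsilon$, inequality (2) holds as well.

*Case (ii): $Ca=e$ for some $a\in\{0,1\}^m$.* Take

$$s=t=1,\qquad u=(a,\;e-a,\;a,\;e-a),\qquad v=(a-e,\;-a,\;e-a,\;a).$$

Then $x^TSx=0$ and $\|x\|^2=4m+2$, so $x^TAx=-\varepsilon$.

Let $\beta$ be the support of $x$. Since $u$ and $v$ have disjoint supports, $K_{\beta\beta}=0$. Thus $A_{\beta\beta}$ is symmetric and is not PSD. Let $\gamma$ be $\beta$ without the index of $s$. The matrix $A_{\gamma\gamma}$ is positive definite by (9), so its Schur complement in $A_{\beta\beta}$ is a negative number. This number is a diagonal entry of $\wp_\gamma(A)$. □

In Theorem 4.6, deleting one row and the corresponding column leaves a positive definite matrix. So $A+A^T$ has at most one negative eigenvalue, and copositivity of such matrices is decidable in polynomial time [17]. Unless P = NP, case (b) therefore cannot be replaced by $A\notin\boldsymbol E_0$. Nor can "bisymmetric" be replaced by "symmetric", because the conjecture of [3] is then true.

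**Proposition 4.7.** *Let $A\in\boldsymbol C_0^f\cap\boldsymbol Q_0$ satisfy $a_{ij}=a_{ji}$ whenever $\{i,j\}\ne\{1,2\}$. Then $A$ is PSD.*

**Proof.** Put $\gamma=\{3,\dots,n\}$. By Theorem 2.1(a), $A_{\gamma\gamma}$ is a symmetric $\boldsymbol P_0$-matrix, so it is PSD. Choose $\alpha\subseteq\gamma$ such that $A_{\alpha\alpha}$ is positive definite and has the same rank as $A_{\gamma\gamma}$. Let $M=\wp_\alpha(A)$.

The block $M_{\bar\alpha\bar\alpha}$ is symmetric except possibly at $\{1,2\}$, and its diagonal vanishes on $\gamma\setminus\alpha$. By Theorem 2.1(a), its rows and columns indexed by $\gamma\setminus\alpha$ vanish. The remaining block of order two is in $\boldsymbol C_0^f\cap\boldsymbol Q_0$, and so is PSD by Theorem 2.1(b). With $w=x_\alpha+A_{\alpha\alpha}^{-1}A_{\alpha\bar\alpha}x_{\bar\alpha}$, we obtain

$$x^TAx=w^TA_{\alpha\alpha}w+x_{\bar\alpha}^TM_{\bar\alpha\bar\alpha}x_{\bar\alpha}\ge0 .\qquad\square$$

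The matrices in case (a) of Theorems 4.4 and 4.6 give LCPs that interior point methods solve in polynomial time [11]. The difficulty established here lies in verifying that a matrix is of this kind. Our results do not cover classes such as $\boldsymbol Q$ and $\boldsymbol Q_0$, which are not contained in $\boldsymbol E_0$. We do not know whether Theorem 3.3 holds with $\boldsymbol Q_0$ as the upper class.
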